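\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\argmin}{\mathop{\rm argmin}}

\title{Imitation from Logged Trajectories without Compounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax rate for imitating an
\emph{optimal} expert in a Markov decision process with known transitions and
unobserved rewards. With $S$ states, horizon $H$ and $N$ trajectories, the rate
is $SH/N$. The best previous general bound was $SH^{3/2}/N$.

The guarantee does not need a single expert. Every trajectory in the log may come
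from a different unknown policy, deterministic or not. If these policies are on
average $\Delta$ from optimal, the learned policy trails their average value by
$\widetilde O(\sqrt{\Delta SH/N}+SH/N)$. The proof pools the logging policies
into one and estimates its regret with a threshold at every time scale. The
results concern sample size, and we do not give a polynomial-time algorithm.
\end{abstract}

\section{The Problem}

Suppose we have an accurate simulator of a plant, and a log of how skilled
operators have run it. The log holds states and actions. It does not say what the
operators were trying to achieve. We would like a policy that does as well as
they did. The familiar obstacle is that errors compound: each of $H$ decisions
may be wrong, and one wrong decision may spoil the remaining steps
\citep{ross10}.

\subsection*{Imitating an optimal expert}

The learner receives $N$ trajectories from a Markov decision process (MDP) with
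$S$ states, $A$ actions and horizon $H$. Each step has a reward in $[0,1]$, which
is never observed. The loss is the expert's value minus the learner's. The
following is known.
\begin{enumerate}
\item With unknown transitions and a deterministic expert, the minimax loss has
order $SH^2/N$, even if the expert is optimal \citep{raj20}.
\item With known transitions and a deterministic expert, it is $O(SH^{3/2}/N)$
and $\Omega(SH/N)$ \citep{raj20}. If the expert may be suboptimal, a loss of
order $H^{3/2}/N$ occurs with constant probability \citep{raj21}.
\item With known transitions, optimality of the expert can help. For three states
and a reward at the last step only, it lowers the loss from order $\sqrt H/N$ to
$O(1/N)$ \citep{raj21}.
\end{enumerate}
The last paper leaves the general case open. \emph{Does optimality of the expert
remove the factor $\sqrt H$ in every MDP?} To our knowledge, no bound better than
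$SH^{3/2}/N$ has been proved for general state spaces and rewards. We show that
the answer is yes. The loss is $\widetilde O(SH/N)$ in general, and
$\widetilde O(S/N)$ for a reward at the last step only.

\subsection*{Approaches that fail}

An example shows what is at stake. At each step, with probability $1/N$, the
process leaves a main road for a junction, where the action selects one of two
absorbing lanes. A constant fraction of the $H$ junctions is absent from the log.
\begin{enumerate}
\item {\it Behavior cloning}. Copying the logged actions leaves the learner
guessing at the absent junctions. Each guess can cost about $H/N$, for a total of
$H^2/N$. The sharper analysis of cloning by \citet{foster24} also gives $H^2$ for
tabular policies.
\item {\it Distribution matching}. One can estimate the expert's state-action
distribution and match it \citep{abbeel04,raj20,swamy22}. These analyses make no
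use of optimality, so the $H^{3/2}/N$ lower bound limits them.
\item {\it A union bound over rewards}. For contextual bandits with a finite class
$\mathcal R$ of rewards, \citet{joshi25} learn from optimal demonstrations at the
rate $\log|\mathcal R|/N$. Our rewards have $SAH$ parameters and returns have
range $H$. A bound of that form would therefore be $SAH^2/N$.
\end{enumerate}
Yet the example is easy. The difference between the values of the two lanes
changes by at most one per step. If it is $k$ at some junction, an optimal expert
makes the same choice at about $k$ neighboring junctions. Thus the decisions that
matter most have the fewest degrees of freedom. We need a form of this
observation that holds in every MDP.

\subsection*{Our Approach}

We take our pooling step from the treatment of logged bandit data by \citet{strehl10}. They regard
a log produced by many unknown, possibly deterministic policies as the output of
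one averaged policy. They then use a threshold to obtain a stable estimator whose
bias has a known sign, and optimize against it. Here the unknown object is the
reward, and our plan, which has a similar outline, is the following.
\begin{enumerate}
\item Pool the logging policies into one policy $\bar\pi$. For each candidate
reward $r$, estimate the regret of $\bar\pi$ by adding up the optimality gaps of
the logged actions.
\item Subtract a threshold from each gap. The result can only understate the
regret, and we show that it is estimated accurately for all $r$ at once.
\item Output a policy whose regret, under every $r$, is not much larger than the
regret displayed by the log.
\end{enumerate}

This plan raises two questions.
\begin{enumerate}
\item Why does uniformity over $r$ not cost another factor of $H$? On a block of
$k$ steps, the gaps are determined to accuracy about $k$ by the $S$ values at the
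end of the block. A suitable threshold makes each block cost
$\widetilde O(kS/N)$, and there are $H/k$ such blocks. Section~\ref{s:est} proves
this at all dyadic scales.
\item Why does the policy in the third step exist? With many actions, $\bar\pi$
itself need not qualify. Section~\ref{s:opt} first treats two rewards and then
passes to arbitrary mixtures by repeated averaging.
\end{enumerate}

Several ingredients are borrowed. Playing a game against the unknown reward goes
back to \citet{syed07}, and minimax regret over rewards to \citet{regan09}. Sums
of advantages were used as unbiased estimators by \citet{zinkevich06}. Chaining
with truncation is standard in empirical process theory \citep{ossiander87}, and
the averaging step uses Maurey's sampling argument \citep{pisier81}. What we add
is chaining over \emph{time}, made possible by Lemma~\ref{l:compare}, and the
reduction to pairs of rewards. Section~\ref{s:lower} gives lower bounds.

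\section{Formal Problem Setup and Assumptions}

The initial distribution $\mu$ and transition kernels $P_1,\dots,P_H$ are known.
For a function $v$ of the state, write $P_tv(s,a)=\sum_{s'}P_t(s'|s,a)v(s')$. A
trajectory is $\omega=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Policies may be randomized
and may depend on the history. We identify a function $f_t(s,a)$ with the function
$f_t(s_t,a_t)$ of the trajectory.

A \emph{reward} is an array $r=(r_t(s,a))\in[0,1]^{H\times S\times A}$. The value
of a policy is $J_r(\pi)=\EE^\pi\sum_tr_t$. The optimal values are given by
\[
V^r_{H+1}=0,\qquad V^r_t(s)=\max_a\{r_t(s,a)+P_tV^r_{t+1}(s,a)\},\qquad
J^*_r=\mu\cdot V^r_1 .
\]
They lie in $[0,H]$ and are convex in $r$. The \emph{regret} of $\pi$ is
$G_r(\pi)=J^*_r-J_r(\pi)$. The \emph{gaps} and their sum are
\[
g^r_t(s,a)=V^r_t(s)-r_t(s,a)-P_tV^r_{t+1}(s,a)\ge0,\qquad
\Gamma^r=\sum_{t=1}^Hg^r_t .
\]

The log consists of $\omega_1,\dots,\omega_N$, where $\omega_i$ is generated by
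running a policy $\pi_i$. The learner knows nothing about $\pi_i$, which may even
be chosen as a function of $\omega_1,\dots,\omega_{i-1}$. For a function $f$ of a
trajectory, set
\[
\Eh f=\frac1N\sum_{i=1}^Nf(\omega_i),\qquad \Eb f=\frac1N\sum_{i=1}^N\EE^{\pi_i}f .
\]

We assume $H=2^K$ with $K\ge1$. This can be arranged by appending steps with a
frozen state, a fixed logged action and zero true reward, which at most doubles
$H$. Fix $\delta\in(0,1)$ and put
\[
L=\ln\frac{8NHS\ln(3A)}{\delta},\qquad \ell=7SL,\qquad \varepsilon=\frac{SH}{N}.
\]
Note that $L\ge1$ and $K=O(L)$. The letter $C$ denotes absolute constants, which
may change from line to line. The notation $\widetilde O$ hides powers of $L$.

\subsection*{Offline regret estimator}

Let $\Gh_r=\Eh\,\Gamma^r$. For every candidate $r$, this number is determined by
the log and the transitions. Given a parameter $\eta\in(0,1]$, the learner outputs
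a Markov policy
\begin{equation}\label{e:learner}
\hat\pi\in\argmin_\pi\ \max_r\ \bigl\{G_r(\pi)-(1+\eta)\Gh_r\bigr\},
\end{equation}
where the maximum is over all rewards. The thresholds appear only in the analysis.

\section{Theoretical Results}

The main result is Theorem~\ref{t:opt}. It rests on an estimation step
(Subsection~\ref{s:est}) and an optimization step (Subsection~\ref{s:opt}).

We first identify what the log estimates. Let
$\bar\rho_t(s,a)=\Eb\,I(s_t=s,a_t=a)$, and let $\bar\pi$ be a Markov policy with
$\bar\pi_t(a|s)$ proportional to $\bar\rho_t(s,a)$. The next statement is the
analogue for MDPs of the pooling identity of \citet{strehl10}. Its first part is
due to \citet{derman66}.

\begin{theorem}\label{t:pool}
For every reward $r$,
\[
J_r(\bar\pi)=\frac1N\sum_{i=1}^NJ_r(\pi_i)\qquad\text{and}\qquad
G_r(\bar\pi)=\Eb\,\Gamma^r .
\]
\end{theorem}

\begin{proof}
The state-action distributions $\rho$ of any policy satisfy
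\[
\sum_a\rho_1(s,a)=\mu(s),\qquad
\sum_a\rho_{t+1}(s',a)=\sum_{s,a}\rho_t(s,a)P_t(s'|s,a).
\]
Conversely, by induction on $t$, each nonnegative solution is realized by the
Markov policy proportional to it. The equations are linear, so $\bar\rho$ solves
them. This proves the first claim.

For any policy $\pi$ and any functions $W_t$ of the state with $W_{H+1}=0$,
telescoping gives
\begin{equation}\label{e:tele}
\EE^\pi\sum_{t=1}^H\bigl[W_t(s_t)-P_tW_{t+1}(s_t,a_t)\bigr]=\mu\cdot W_1 .
\end{equation}
Taking $W=V^r$ yields $\EE^\pi\Gamma^r=G_r(\pi)$. Now average over the $\pi_i$.
\end{proof}

We will use the following standard deviation bound.

\begin{lemma}\label{l:dev}
Let $\lambda>0$ and let $f$ be a fixed function of a trajectory with
$|f|\le1/\lambda$. With probability at least $1-2e^{-\ell}$,
\[
|\Eh f-\Eb f|\le\lambda\,\Eb f^2+\frac{\ell}{\lambda N}.
\]
\end{lemma}

\begin{proof}
We have $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for either sign,
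\[
\exp\sum_{i\le n}\bigl[\pm\lambda(f(\omega_i)-\EE^{\pi_i}f)-\lambda^2\EE^{\pi_i}f^2\bigr]
\]
is a supermartingale in $n$. Apply Markov's inequality at $n=N$.
\end{proof}

\subsection{Regret Estimation}\label{s:est}

The estimator $\Gh_r$ is not accurate for all $r$ at once. Take one state and a
logging policy that is uniform on $A\gg N$ actions. Let $r_t$ be one on the actions
logged at step $t$ and zero elsewhere. Then $\Gh_r=0$, while $G_r(\bar\pi)$ is
nearly $H$. A threshold removes this problem.

Let $v^r_t=\lfloor V^r_t\rfloor\in\{0,\dots,H\}^S$ and $\tau_0=32K^2L$. Define
\[
\psi^r_t(s,a)=\Bigl(\max_{a'}P_tv^r_{t+1}(s,a')-P_tv^r_{t+1}(s,a)-\tau_0\Bigr)_+,
\qquad \Psi^r=\sum_{t=1}^H\psi^r_t .
\]
The function $r_t+P_t(V^r_{t+1}-v^r_{t+1})$ takes values in $[0,2]$. So, before
$\tau_0$ is subtracted, the expression in parentheses is within $2$ of
$g^r_t(s,a)$. It follows that
\begin{equation}\label{e:under}
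0\le g^r_t-\psi^r_t\le\tau_0+2 .
\end{equation}

\begin{theorem}\label{t:est}
Fix $\alpha\in(0,1]$. With probability at least $1-\delta/2$, every reward $r$
satisfies
\[
|\Eh\Psi^r-\Eb\Psi^r|\le\alpha\,\Eh\Psi^r+CL^7\varepsilon/\alpha .
\]
\end{theorem}

The proof uses gaps computed as if a block of steps carried no reward. For an
interval $B=\{t_1,\dots,t_2\}$ and a vector $v\in[0,H]^S$, put
\begin{equation}\label{e:backup}
U_{t_2+1}=v,\qquad U_t(s)=\max_aP_tU_{t+1}(s,a)\quad(t\in B),
\end{equation}
and define the function of a trajectory
\[
Y(B,v)=\sum_{t\in B}\bigl[U_t(s_t)-P_tU_{t+1}(s_t,a_t)\bigr].
\]
Every summand is in $[0,H]$, so $0\le Y(B,v)\le H^2$.

Moving $v$ by $w$ can move each summand by about $w$. The next lemma shows that the
sum is much more stable: its square root moves by about $\sqrt w$, whatever the
policy.

\begin{lemma}\label{l:compare}
Let $v,v'\in[0,H]^S$, and suppose the entries of $v'-v$ lie in an interval of
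length $w\ge1$. Write $Y=Y(B,v)$ and $Y'=Y(B,v')$. For every policy $\pi$,
\[
\EE^\pi\exp\frac{(\sqrt{Y'}-\sqrt Y)^2}{8w}\le8K+6 .
\]
\end{lemma}

\begin{proof}
Let $U,U'$ be the two sequences \eqref{e:backup}, and let $y_t,y'_t\ge0$ be the
summands of $Y,Y'$. The recursion is monotone and commutes with adding constants.
So there is a constant $c$ such that $Z_t=U'_t-U_t-c$ takes values in $[0,w]$ for
all $t_1\le t\le t_2+1$. Also
\[
y'_t-y_t=Z_t(s_t)-P_tZ_{t+1}(s_t,a_t).
\]

Fix $\beta\in(0,1]$ and let $\kappa=\beta/w$, so that
$1\le1+\kappa Z_t\le1+\beta$. Given the history up to and including $a_t$, the mean
of $1+\kappa Z_{t+1}(s_{t+1})$ is
\[
1+\kappa Z_t(s_t)+\kappa(y_t-y'_t)
\le\bigl(1+\kappa Z_t(s_t)\bigr)\exp\Bigl(\kappa y_t-\frac{\kappa y'_t}{1+\beta}\Bigr).
\]
Therefore
\[
\bigl(1+\kappa Z_t(s_t)\bigr)
\exp\sum_{u=t_1}^{t-1}\Bigl(\frac{\kappa y'_u}{1+\beta}-\kappa y_u\Bigr)
\]
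is a supermartingale. Since $1/(1+\beta)\ge1-\beta$, we obtain
\begin{equation}\label{e:beta}
\EE^\pi\exp\frac{\beta(Y'-Y-\beta Y')}{w}\le2 .
\end{equation}

Consider a trajectory with $Y'-Y\ge1$. Then $\beta^*=(Y'-Y)/(2Y')$ lies in
$[1/(2H^2),1/2]$. So some $\beta\in\{2^{-1},\dots,2^{-(2K+1)}\}$ lies in
$[\beta^*/2,\beta^*]$. For this $\beta$, the exponent in \eqref{e:beta} is at least
\[
\frac{(Y'-Y)^2}{8wY'}\ge\frac{(\sqrt{Y'}-\sqrt Y)^2}{8w}.
\]
Summing \eqref{e:beta} over the $2K+1$ values of $\beta$ shows that such
trajectories contribute at most $4K+2$ to the expectation. By symmetry, the same
holds for those with $Y-Y'\ge1$. On the remaining ones,
$(\sqrt{Y'}-\sqrt Y)^2\le|Y'-Y|<1$, so they contribute at most $2$.
\end{proof}

For $0\le j\le K$, divide $\{1,\dots,H\}$ into consecutive \emph{blocks of level
$j$}, each of length $2^j$. Let
\[
\tau_j=(2+6/K)^j\tau_0,\qquad\text{so that}\qquad
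2^j\tau_0\le\tau_j\le e^3\,2^j\tau_0 .
\]
For a block $B$ of level $j$ with last step $t$, define
\[
Y^r_B=Y(B,v^r_{t+1}),\qquad \psi^r_B=(Y^r_B-\tau_j)_+ .
\]
At level $0$ this is $\psi^r_t$. At level $K$ it is zero, because $v^r_{H+1}=0$. We
now compare a block with its two halves.

\begin{lemma}\label{l:merge}
Let $B$ have level $j\ge1$, with first half $B_1$ and second half $B_2$. Write
\[
\psi=\psi^r_B,\qquad T=\psi^r_{B_1}+\psi^r_{B_2},\qquad \tau=\tau_{j-1},\qquad
\Theta=169K\tau .
\]
There is a function $R\ge0$ of the trajectory such that $\EE^\pi e^R\le1+1/N$ for
every policy $\pi$, and such that for all $\gamma\in(0,1]$,
\begin{align}
\psi&\le(1+1/K)\,T+2\tau R,\label{e:mono}\\
|T-\psi|&\le\sqrt{\Theta T}+\gamma T+\Theta R/\gamma .\label{e:incr}
\end{align}
As $r$ varies, the triple of functions $(\psi,T,R)$ takes at most $(H+1)^{2S}$
values.
\end{lemma}

\begin{proof}
Let $m$ and $t$ be the last steps of $B_1$ and $B_2$. Let $U$ be the sequence
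\eqref{e:backup} for $B$ and $v^r_{t+1}$. Put
\begin{align*}
y&=Y^r_B=Y(B_1,U_{m+1})+Y^r_{B_2},\\
y_0&=Y^r_{B_1}+Y^r_{B_2}=Y(B_1,v^r_{m+1})+Y^r_{B_2},
\end{align*}
and define
\[
z=(\sqrt y-\sqrt{y_0})^2,\qquad R=\Bigl(\frac{z}{16\cdot2^j}-L\Bigr)_+ .
\]
All these functions depend on $r$ only through $v^r_{m+1}$ and $v^r_{t+1}$. This
gives the count.

Rewards lie in $[0,1]$, so $0\le V^r_{m+1}-U_{m+1}\le2^{j-1}+1$. The entries of
$v^r_{m+1}-U_{m+1}$ thus lie in an interval of length $2^{j-1}+2\le2^{j+1}$. Adding
the same nonnegative number to two nonnegative numbers brings their square roots
closer. So Lemma~\ref{l:compare}, with $w=2^{j+1}$, gives
\[
\EE^\pi e^R\le1+e^{-L}(8K+6)\le1+1/N .
\]

The rest of the argument is pointwise. By the definitions, and since
$\tau\ge16\cdot2^jK^2L$,
\[
z\le\frac{\tau(1+R)}{K^2},\qquad T\le y_0\le T+2\tau,\qquad
|y-y_0|\le2\sqrt{zy_0}+z .
\]
Hence $y\le(1+1/K)y_0+2Kz$, and so
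\begin{equation}\label{e:slack}
y-\tau_j\le(1+1/K)\,T-\frac{2\tau}K+\frac{2\tau R}K .
\end{equation}
This proves \eqref{e:mono}. For \eqref{e:incr} there are two cases.

If $T\le\tau/K$, then \eqref{e:slack} gives $\psi\le2\tau R$. Therefore
$|T-\psi|\le\sqrt{\tau T}+2\tau R$, which suffices.

If $T>\tau/K$, then $y_0\le3KT$ and $\tau\le\sqrt{K\tau T}$. We have
$y-\tau_j\le\psi\le y$ and $2\tau\le\tau_j\le8\tau$. Therefore
\begin{align*}
|T-\psi|&\le|y-y_0|+8\tau\\
&\le4\sqrt{\tau T}+4\sqrt{\tau TR}+9\tau+\tau R\\
&\le13\sqrt{K\tau T}+\gamma T+5\tau R/\gamma .\qedhere
\end{align*}
\end{proof}

The thresholds are what make \eqref{e:incr} useful. Apart from the rare term $R$,
the increment $T-\psi$ vanishes when $T$ does. This leads to a rate of $1/N$ in
place of $1/\sqrt N$.

\begin{proof}[Proof of Theorem~\ref{t:est}]
Set $\gamma=\alpha/(36K)$. For each block and each triple in Lemma~\ref{l:merge},
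let $X$ be $T-\psi$ clipped to have absolute value at most
$\min\{\sqrt{\Theta T},\Theta/\gamma\}$. If $\sqrt{\Theta T}>\Theta/\gamma$, then
$\sqrt{\Theta T}<\gamma T$. So \eqref{e:incr} gives
\[
|X|\le\Theta/\gamma,\qquad X^2\le\Theta T,\qquad
|T-\psi-X|\le2\gamma T+\Theta R/\gamma .
\]
Apply Lemma~\ref{l:dev} to $X$ with $\lambda=\gamma/\Theta$. Apply Markov's
inequality to $\exp\sum_iR(\omega_i)$, whose mean is at most $e$. Outside an event
of probability $3e^{-\ell}$,
\[
|\Eh X-\Eb X|\le\gamma\,\Eb T+\frac{\Theta\ell}{\gamma N},\qquad
\Eh R\le\frac{\ell+1}N .
\]
There are fewer than $H$ blocks of positive level, and
$3H(H+1)^{2S}e^{-\ell}\le\delta/2$. We may thus assume that these bounds hold for
all blocks and all $r$. Since also $\Eb R\le1/N$,
\begin{equation}\label{e:block}
|(\Eh-\Eb)(T-\psi)|\le3\gamma(\Eb T+\Eh T)+\frac{C\Theta\ell}{\gamma N}.
\end{equation}

Fix $r$. Let $p_j$ and $\hat p_j$ be the sums of $\Eb\psi^r_B$ and $\Eh\psi^r_B$
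over the blocks of level $j$, and let $e_j=|\hat p_j-p_j|$. We must bound $e_0$,
and we know that $e_K=0$.

Level $j$ has $H/2^j$ blocks, each with $\tau\le C2^jL^3$ and $\Theta\le C2^jL^4$.
Sum \eqref{e:block} and \eqref{e:mono} over these blocks. With $E=CL^5\varepsilon$
for a large enough $C$, we get
\begin{gather*}
e_{j-1}\le e_j+3\gamma(p_{j-1}+\hat p_{j-1})+E/\gamma,\\
p_j\le(1+1/K)p_{j-1}+E/K,\qquad \hat p_j\le(1+1/K)\hat p_{j-1}+E/K .
\end{gather*}
The second line gives $p_j\le3(p_0+E)$ and $\hat p_j\le3(\hat p_0+E)$ for all $j$.
Now sum the first line over $j$ and use $p_0\le\hat p_0+e_0$:
\[
e_0\le9\gamma K(2\hat p_0+e_0+2E)+KE/\gamma .
\]
Since $9\gamma K=\alpha/4$, this rearranges to
$e_0\le\alpha\hat p_0+CK^2E/\alpha$.
\end{proof}

\subsection{Policy Optimization}\label{s:opt}

We must show that one policy is good for all rewards that explain the log. Start
with two rewards $r,r'$, and let $r''=(r+r')/2$. The smallest possible average of
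the two regrets is
\[
\min_\pi\frac{G_r(\pi)+G_{r'}(\pi)}2=\frac{J^*_r+J^*_{r'}}2-J^*_{r''}.
\]
In the matching combination of gaps, the immediate rewards cancel. This lets us
recover the part removed by the threshold without paying for the number of actions.

\begin{lemma}\label{l:two}
Fix $\alpha\in(0,1]$. With probability at least $1-\delta$, all rewards $r,r'$ and
their midpoint $r''$ satisfy
\[
\frac{J^*_r+J^*_{r'}}2-J^*_{r''}\le
(1+2\alpha)\frac{\Gh_r+\Gh_{r'}}2-(1-2\alpha)\Gh_{r''}+\frac{CL^7\varepsilon}\alpha .
\]
\end{lemma}

\begin{proof}
Let $W_t=\frac12V^r_t+\frac12V^{r'}_t-V^{r''}_t$, which takes values in $[0,H]$.
Put
\[
x_t(s,a)=W_t(s)-P_tW_{t+1}(s,a)
=\bigl(\tfrac12g^r_t+\tfrac12g^{r'}_t-g^{r''}_t\bigr)(s,a).
\]
By \eqref{e:tele}, the left side of the lemma equals $\Eb\sum_tx_t$. Also
$\Eh\sum_tx_t=\frac12\Gh_r+\frac12\Gh_{r'}-\Gh_{r''}$. Writing
$Q=\frac12\Gh_r+\frac12\Gh_{r'}+\Gh_{r''}$, it suffices to show that
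\begin{equation}\label{e:goal}
(\Eb-\Eh)\sum_tx_t\le2\alpha Q+CL^7\varepsilon/\alpha .
\end{equation}

Define $f_t$ by
\[
x_t=\tfrac12\psi^r_t+\tfrac12\psi^{r'}_t-\psi^{r''}_t+f_t .
\]
By Theorem~\ref{t:est} and \eqref{e:under}, with probability at least $1-\delta/2$
the three $\psi$ terms contribute at most $\alpha Q+CL^7\varepsilon/\alpha$ to
\eqref{e:goal}, for all $r,r'$.

Again by \eqref{e:under},
\[
|f_t|\le\tau_0+2,\qquad \sum_t\Eh|f_t|\le Q .
\]
The function $f_t$ is determined by the five vectors $W_t$, $W_{t+1}$,
$v^r_{t+1}$, $v^{r'}_{t+1}$ and $v^{r''}_{t+1}$. Round the first two down to
multiples of $1/N$. This changes $f_t$ by at most $1/N$. The rounded functions, over
all $t,r,r'$, form a fixed family of at most $H(NH+1)^{5S}$ functions, each bounded
by $b=\tau_0+3$.

Apply Lemma~\ref{l:dev} with $\lambda=\alpha/(2b)$ to each member $f$ of the family
and to $|f|$. The total failure probability is at most
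$4H(NH+1)^{5S}e^{-\ell}\le\delta/2$. With $\xi=2b\ell/(\alpha N)$, we get
\[
(\Eb-\Eh)f\le\tfrac\alpha2\Eb|f|+\xi,\qquad \Eb|f|\le2\Eh|f|+2\xi .
\]
Undoing the rounding gives $(\Eb-\Eh)f_t\le\alpha\Eh|f_t|+2\xi+3/N$. The sum of
these bounds over $t$ is at most $\alpha Q+CL^4\varepsilon/\alpha$. This proves
\eqref{e:goal}.
\end{proof}

\begin{theorem}\label{t:opt}
Fix $\eta\in(0,1]$ and let $\hat\pi$ be given by \eqref{e:learner}. For any MDP and
any logging policies, with probability at least $1-\delta$, every reward $r$
satisfies
\[
J^*_r-J_r(\hat\pi)\le(1+\eta)\,\Gh_r+\frac{CL^9}\eta\cdot\frac{SH}N .
\]
\end{theorem}

\begin{proof}
Let $M=\lceil\log_2(N^2\ln(2SAH))\rceil$, so that $1\le M\le CL$. Set
$\alpha=\eta/(20M)$ and fix a log on which the conclusion of Lemma~\ref{l:two}
holds.

The objective in \eqref{e:learner} is jointly continuous in $r$ and the
state-action distributions of $\pi$. It is affine in the latter, which range over a
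polytope. By the minimax theorem \citep{sion58}, the value of \eqref{e:learner}
equals
\begin{equation}\label{e:dual}
\max_\nu\Bigl\{\EE_{r\sim\nu}J^*_r-J^*_{\bar r}-(1+\eta)\,\EE_{r\sim\nu}\Gh_r\Bigr\},
\end{equation}
where $\nu$ ranges over distributions on rewards and $\bar r$ is the mean of $\nu$.
It remains to bound \eqref{e:dual}.

Fix $\nu$. Let $r^{(k)}$ be the average of $2^k$ independent draws from $\nu$, and
put
\[
u_k=\EE J^*_{r^{(k)}},\qquad h_k=\EE\,\Gh_{r^{(k)}}\ge0 .
\]
These expectations are over the draws only. The reward $r^{(k+1)}$ is distributed
as the midpoint of two independent copies of $r^{(k)}$. Convexity and
Lemma~\ref{l:two} therefore give
\[
0\le u_k-u_{k+1}\le(1+2\alpha)(h_k-qh_{k+1})+CL^7\varepsilon/\alpha,
\qquad q=\frac{1-2\alpha}{1+2\alpha}.
\]
Multiply by $q^k$ and sum over $0\le k<M$. The terms in $h$ telescope, leaving
\[
q^M(u_0-u_M)\le(1+2\alpha)h_0+CML^7\varepsilon/\alpha .
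\]
Since $1/q\le1+5\alpha$, we have $(1+2\alpha)q^{-M}\le e^{7\eta/20}\le1+\eta$. Hence
\begin{equation}\label{e:doubling}
u_0-u_M\le(1+\eta)h_0+CL^9\varepsilon/\eta .
\end{equation}

Finally, $J^*_r$ is $H$-Lipschitz in the maximum norm of $r$. Hoeffding's lemma and
the usual bound on the maximum of $2SAH$ subgaussian variables give
\[
u_M-J^*_{\bar r}\le H\,\EE\|r^{(M)}-\bar r\|_\infty
\le H\sqrt{\frac{\ln(2SAH)}{2^{M+1}}}\le\frac HN .
\]
Adding this to \eqref{e:doubling} bounds \eqref{e:dual} by $CL^9\varepsilon/\eta$.
\end{proof}

The first corollary answers the question in Section~1.

\begin{corollary}\label{c:optimal}
Suppose every logging policy is optimal for the true reward $r$, and take $\eta=1$.
With probability at least $1-\delta$,
\[
J^*_r-J_r(\hat\pi)\le CL^9\,\frac{SH}N .
\]
If the reward is known to vanish before step $H$, there is a learner whose regret
is at most $CL^9S/N$ with the same probability. With $\delta=1/(2N)$, both bounds
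also hold in expectation.
\end{corollary}

\begin{proof}
An optimal policy has $\EE^\pi\Gamma^r=0$, and $\Gamma^r\ge0$. So $\Gh_r=0$ almost
surely, and Theorem~\ref{t:opt} gives the first bound.

For the second, form an MDP of horizon $2H-1$ in which step $H$ occurs $H$ times
with the state frozen, paying $r_H$ each time. Extend every logged trajectory by
repeating its last action. The extended logging policies are optimal, so the first
bound applies. Convert the resulting Markov policy back by averaging its last $H$
action distributions at each state. This divides its regret by $H$.

The regret never exceeds $H$ in the first case or $1$ in the second, which gives
the bounds in expectation.
\end{proof}

The guarantee degrades gradually when the logging policies are imperfect.

\begin{corollary}\label{c:general}
Fix the true reward $r$, and let $\Delta=G_r(\bar\pi)$ be the average regret of the
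logging policies. With probability at least $1-2\delta$,
\[
\frac1N\sum_{i=1}^NJ_r(\pi_i)-J_r(\hat\pi)\le3\eta\Delta+\frac{CL^9}\eta\cdot\frac{SH}N .
\]
Given a bound $\Delta\le\Delta_0$, the choice
$\eta=\min\{1,\sqrt{L^9\varepsilon/\Delta_0}\}$ makes the right side
\[
\widetilde O\Bigl(\sqrt{\Delta_0SH/N}+SH/N\Bigr).
\]
\end{corollary}

\begin{proof}
We use Khasminskii's moment argument. Under any policy, given the history up to and
including $a_t$, the mean of $\sum_{u\ge t}g^r_u$ is at most $V^r_t(s_t)\le H$.
Moreover,
\[
(\Gamma^r)^k\le k!\sum_{t_1\le\dots\le t_k}g^r_{t_1}\cdots g^r_{t_k}.
\]
Summing out $t_k,\dots,t_2$ in turn gives
$\EE^\pi(\Gamma^r)^k\le k!\,H^{k-1}G_r(\pi)$. For $\lambda=\eta/(2H)$ it follows
that
\[
\EE^\pi e^{\lambda\Gamma^r}\le1+\frac{\lambda G_r(\pi)}{1-\lambda H}
\le e^{\lambda(1+\eta)G_r(\pi)} .
\]
As in Lemma~\ref{l:dev}, with probability at least $1-\delta$,
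\[
\Gh_r\le(1+\eta)\Delta+\frac{2H\ln(1/\delta)}{\eta N}.
\]
By Theorem~\ref{t:pool}, the quantity to be bounded is $G_r(\hat\pi)-\Delta$. Apply
Theorem~\ref{t:opt} and use $(1+\eta)^2\le1+3\eta$.
\end{proof}

The choice $\Delta_0=H$ is always valid. It gives a loss of
$\widetilde O(H\sqrt{S/N})$ against an arbitrary log. In all these bounds, the
number of actions enters only through $\ln\ln(3A)$.

\section{Lower Bounds}\label{s:lower}

Two standard constructions show how much room is left. The first is essentially
that of \citet{raj20}, and the second is a two-point test.

\begin{theorem}\label{t:lower}
Let $S\ge2$ and $A=2$. For every learner that knows the transitions, the following
hold.
\begin{enumerate}
\item On some instance with a single deterministic optimal expert, the expected
regret is at least $\frac H{2e}\min\{1,\frac{S-1}{N+1}\}$.
\item Let $H/N\le\Delta_0\le H$. On some instance with $\Delta\le\Delta_0$, the
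learner trails the logging policy by at least $\frac18\sqrt{\Delta_0H/N}$ with
probability at least $1/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, all states are absorbing.

For the first, give $\min\{S-1,N+1\}$ states initial probability $1/(N+1)$ each,
and put the remaining mass on one more state. In each state, independently, a
uniformly chosen action pays one at every step, and the other pays zero. The expert
plays the paying action. Each of the light states is absent from the log with
probability at least $1/e$. In that case the learner loses $H/2$ there on average.
Summing over the light states and averaging over instances proves the claim.

For the second, give state $1$ initial probability $p=\Delta_0/H$, and let the other
states pay nothing. In state $1$, the logging policy tosses one coin and then plays
a single action throughout. It picks action $1$ with probability
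$q\in\{\frac12-\zeta,\frac12+\zeta\}$, where $\zeta=1/(8\sqrt{pN})\le1/8$. Elsewhere
it plays a fixed action.

The relative entropy between the two distributions of the log is at most
$16Np\zeta^2=1/4$, so their total variation distance is below $1/2$. Let $x$ be the
expected fraction of steps on which the learned policy plays action $1$ in state
$1$. For one of the two values of $q$, we have $|x-q|\ge\zeta$ with probability at
least $1/4$. So one of the events $q-x\ge\zeta$ and $x-q\ge\zeta$ has probability at
least $1/8$. In the first case let only action $1$ pay one, and in the second let
only action $2$ pay one. The distribution of the log is unaffected. On that event
the learner trails by at least $pH\zeta=\frac18\sqrt{\Delta_0H/N}$.
\end{proof}

Corollary~\ref{c:optimal} and the first part show that the minimax regret with an
optimal expert is $\min\{H,SH/N\}$, up to logarithmic factors. The second part shows
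that, for fixed $S$, Corollary~\ref{c:general} has the right dependence on
$\Delta_0$, $H$ and $N$, again up to logarithms. It does not show that the factor $S$
under the square root is necessary.

\section{Conclusion}

When the transitions are known and the demonstrations are optimal, errors in
imitation need not compound. Up to logarithmic factors, the hardest MDP is one in
which actions have no effect on the state. This remains true when every
demonstration comes from a different policy and no action probabilities were
recorded. Both assumptions are needed, since the known lower bounds grow as $H^2$
without the transitions and as $H^{3/2}$ without optimality.

The main limitation is computational. The inner maximization in \eqref{e:learner} is
not concave, and we do not know a polynomial-time learner with the same guarantee.
We have not tried to reduce the power of $L$. For imperfect demonstrators, it
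remains to find the right dependence on $S$ and to attain it without a bound on
$\Delta$.

\end{document}
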